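# The bootstrap, geometry and a sharp lower bound for the largest eigenvalue in moderate and high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bootstrap schemes that draw $n$ independent observations from a distribution on $\mathbb R^p$ with a prescribed second-moment matrix $S$, when $p/n\to r\in(0,\infty)$. Suppose that $S$ is bounded with limiting spectral distribution $H\neq\delta_0$, and that the squared length of a draw, divided by $p$, is uniformly integrable. We show that the largest eigenvalue of the resampled covariance matrix is asymptotically at least the smallest $x$ such that
$$r\int \frac{\lambda}{(\sqrt x-\sqrt\lambda)_+^{2}}\,dH(\lambda)\le 1 .$$
If $S$ has no outlying eigenvalue above this level, Gaussian mixtures come arbitrarily close to it. The Gaussian distribution does not, unless the non-zero part of $H$ is a point mass.

We also prove a sharp bound for Efron's bootstrap over all fixed designs with a given, nearly spherical, sample covariance and rows of length $O(\sqrt p)$, when $\log n\lesssim p\ll n/\log^2 n$.

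## 1 Introduction

The bootstrap [11] replaces an unknown population by a known one, in the hope that a statistic behaves alike in both. El Karoui and Purdom [13] showed that this can go badly wrong for covariance eigenvalues when $p/n$ is not small. For Gaussian data, the bootstrapped spectrum has a different limit from the sample spectrum, and in their simulations the largest eigenvalue is pushed far upward. Their explanation is geometric: resampling reweights the observations, so a Gaussian cloud comes to look like an elliptical one. They set other designs aside because the calculations depend on the model.

This explanation suggests a remedy, which is to keep the sample covariance and resample from a distribution with a better geometry. We ask how much can be gained in this way. The Gaussian is the natural candidate for the best geometry, and it has the smallest bias of the four distributions in the null simulations of [13]. It turns out not to be the best, and the best can be found exactly.

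**Our framework: an arbitrary resampling law.** Let $Q_n$ be a law on $\mathbb R^p$, let $Y,Y_1,\dots,Y_n$ be independent draws from it, and put
$$S_n=\mathbf E\,YY^\top,\qquad S_n^*=\frac1n\sum_{k=1}^nY_kY_k^\top .$$
If $Q_n$ is the empirical law of the rows of a data matrix $X$, then $S_n=X^\top X/n$ and $S_n^*$ is its Efron bootstrap version. Parametric bootstraps, Gaussian or otherwise, are other choices of $Q_n$. If $Q_n$ is the population itself, $S_n^*$ is the ordinary sample covariance matrix. We assume neither independent coordinates nor concentration of quadratic forms.

**Contributions.** Theorem 1 bounds the largest eigenvalue of $S_n^*$ from below in terms of the spectrum of $S_n$ alone, when $p$ is proportional to $n$, $S_n$ is bounded and $|Y|^2/p$ is uniformly integrable. Theorem 2 shows that the bound cannot be improved in the absence of outliers. The extremal laws put each draw inside a single spectral band of $S_n$. Theorem 3 solves the corresponding problem for Efron's bootstrap in moderate dimension, where the minimum is over fixed designs with rows of length $O(\sqrt p)$ and a given nearly spherical covariance.

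As in [13], "bias" means the displacement of the resampled eigenvalues from those of $S_n$. Our results concern this displacement and not the fluctuations around it.

### 1.1 Notation and conventions

We work conditionally on the data, so $Q_n$ and $S_n$ are deterministic. Eigenvalues $\lambda_j(M)$ are in decreasing order, $\|M\|$ is the operator norm and $\preceq$ is the semidefinite order. Scalars are identified with multiples of the identity. Throughout, $s=\sqrt{p/n}$. For $x>0$ and $\lambda\ge0$ we set
$$\phi_x(\lambda)=\frac{\lambda}{(\sqrt x-\sqrt\lambda)^2}\quad\text{if }\lambda<x,\qquad \phi_x(\lambda)=+\infty\quad\text{if }\lambda\geq x .$$
This function is non-increasing in $x$. It is strictly convex in $\lambda$ on $[0,x)$, with derivative $(1+\sqrt{\phi_x})^3/x$.

### 1.2 Review of earlier results

Suppose that $p/n\to r$ and that the spectral distribution of $S_n$ tends to $H$, whose support has right endpoint $\lambda_+>0$. If $Q_n=\mathcal N(0,S_n)$, the spectral distribution of $S_n^*$ has a deterministic limit [23]. By [24], the right endpoint of its support is
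$$x_G=\inf_{u>\lambda_+}\ u\left(1+r\int\frac{\lambda}{u-\lambda}\,dH(\lambda)\right).\tag{1}$$
Limiting equations are also known for elliptical laws [12], Gaussian mixtures [4] and concentrated vectors [18].

Since [13], the bootstrap has been justified under small effective rank [28] and for large spikes [29]. Multiplier bootstraps have been analyzed at the spectral edge [8, 9, 27], and modified schemes have been proposed [7, 10, 17]. These works treat particular schemes under particular models.

Among distribution-free lower bounds, the closest to ours is that of Mourtada [21]. He shows that the Gaussian is asymptotically the most favorable design for least squares. That problem is invariant under linear maps, so the spectrum of $S_n$ plays no role in it.

Two-sided comparisons with free probability are available when the summands are small and the model is nearly free [2, 3, 5]. Neither is assumed in Theorem 1, where a single summand typically has norm of order one. Tropp's comparison [25] bounds the largest eigenvalue from above. In spirit, Theorem 1 is an Alon–Boppana bound [22]. To our knowledge, the least possible value of the largest eigenvalue for a general spectrum has not been determined before.

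## 2 Theoretical results

### 2.1 The largest eigenvalue when $p$ is proportional to $n$

**Assumptions.**

- **A1.** $p/n\to r\in(0,\infty)$.
- **A2.** $\|S_n\|$ is bounded, and the spectral distribution of $S_n$ converges weakly to $H\ne\delta_0$.
- **A3.** $\displaystyle\lim_{L\to\infty}\limsup_n\ \mathbf E\big[p^{-1}|Y|^2\,\mathbf 1\{|Y|^2>Lp\}\big]=0$.

Define
$$x_\star=\inf\Big\{x>0:\ r\int\phi_x\,dH\le1\Big\}.$$
Then $\lambda_+\le x_\star<\infty$. By monotone convergence, the defining inequality also holds at $x_\star$.

**Theorem 1.** *Assume A1–A3. For every $x<x_\star$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, at least $cp$ eigenvalues of $S_n^*$ exceed $x$.*

**Theorem 2.** *Assume A1 and A2.*

*(a) Let $x>\max\{x_\star,\limsup\lambda_1(S_n)\}$. There are laws $Q_n$ with covariance $S_n$ that satisfy A3 and for which $\mathbf P(\lambda_1(S_n^*)>x)\le e^{-cn}$, for some $c>0$ and all large $n$. Each is a mixture of a fixed number of centered Gaussians.*

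*(b) If the restriction of $H$ to $(0,\infty)$ is not concentrated at one point, then $x_G>x_\star$.*

#### Statistical consequences

**When the bias can be removed.** Suppose $\lambda_1(S_n)\to\lambda_+$. Among laws satisfying A3, the asymptotic bias of the largest eigenvalue can be made arbitrarily small if and only if
$$r\int\phi_{\lambda_+}\,dH\le1.\tag{2}$$
If $S_n$ is the sample covariance of $\mathcal N(0,I)$ data, $H$ is the Marchenko–Pastur law. Its density vanishes like a square root at $\lambda_+$, so the integral diverges. In the null model of [13], therefore, every such scheme that keeps the sample covariance overshoots by at least the positive constant $x_\star-(1+\sqrt r)^2$.

Condition (2) can nevertheless hold in high dimension. Let $H$ be the law of $U^2$, where $U$ has density $3(1-u)^2$ on $[0,1]$. Then $\int\phi_1\,dH=1$, so $x_\star=\lambda_+=1$ for all $r\le1$. The function minimized in (1) has derivative at least $1-3r/5$, so
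$$x_G=1+3r\int_0^1\frac{u^2(1-u)}{1+u}\,du=1+(6\log2-4)\,r .$$
Here Gaussian sampling has a bias of about $0.16\,r$, while a mixture with the same covariance has as little bias as we like.

**How much shrinkage is needed.** One may instead resample from a law with a shrunken covariance, aiming to reproduce the observed value $x$ of the largest eigenvalue. Under A1–A3, this requires the shrunken spectrum to satisfy $r\int\phi_x\,dH\le1$. In the null model $x=(1+\sqrt r)^2$, so $r\phi_x(1)=1$. If the total variance is preserved, strict convexity forces $H=\delta_1$. No choice of geometry makes up for incomplete shrinkage.

### 2.2 Efron's bootstrap in moderate dimension

Under A1 and A2, Efron's bootstrap is far from attaining $x_\star$. A positive fraction of the rows have $|X_i|^2\ge cn$, the largest multiplicity among them diverges, and so does $\lambda_1(S_n^*)$. The situation changes when $p/n\to0$.

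**Theorem 3.** *Let $p\to\infty$ and $p/n\to0$. Let $S_n=I+sV_n$, where $\|V_n\|$ is bounded and the spectral distribution of $V_n$ converges weakly to $H$. Put*
$$\tau=\inf\Big\{t:\ \int\frac{4}{(t-v)_+^2}\,dH(v)\le1\Big\}.$$
*Call a sequence of $n\times p$ designs admissible if $X^\top X/n=S_n$ and $\max_i|X_i|^2=O(p)$. Let $S_n^*$ be obtained by Efron's bootstrap.*

*(a) For every admissible sequence and every $t<\tau$, we have $\mathbf P(\lambda_1(S_n^*)\le1+ts)\le e^{-cp}$ for some $c>0$ and all large $n$.*

*(b) Suppose also that $\log n=O(p)$ and $p\log^2n=o(n)$. For every $t>\max\{\tau,\limsup\lambda_1(V_n)\}$, some admissible sequence has $\mathbf P(\lambda_1(S_n^*)\le1+ts)\to1$.*

For the sample covariance of $\mathcal N(0,I)$ data, $H$ is the semicircle law on $[-2,2]$ [1]. Then $\int(t-v)^{-2}dH=\frac12\big(t/\sqrt{t^2-4}-1\big)$, which gives
$$\tau=6/\sqrt5\approx2.68 .$$
For comparison, the semicircle law for weighted Gaussian matrices [26] puts the edge at $2\sqrt2\approx2.83$ when the weights have second moment $2$, as Efron's do asymptotically.

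### 2.3 Remarks on the proof and the assumptions

**The method.** Let $Z=\mathbf E(x-S_n^*)^{-1}$. For concentrated vectors, $Z$ nearly solves
$$x-Z^{-1}-\mathbf E\,\frac{YY^\top}{1-Y^\top ZY/n}=0 .$$
For general laws this equation fails. After Poissonizing the sample size, we write its error exactly as a sum of three terms: a quadratic form in the resolvent, a variance, and an entrywise cube. Each is positive semidefinite when the resolvent is. To the right of the spectrum, the equation thus survives as a matrix inequality, of the kind found in Lehner's formula for free operators [16]. An eigenvalue count then eliminates $Q_n$.

**A3.** Some such condition is needed. A law with any covariance can put mass $1-n^{-2}$ at the origin, and then $S_n^*=0$ with high probability. For Efron's bootstrap A3 follows from A1 and A2, since $|X_i|^2\le n\|S_n\|$.

**Spikes.** If $\lambda_1(S_n)\to\beta>x_\star$, Theorem 2(a) approaches $\beta$. By the law of large numbers, this is optimal among laws whose first principal component has a uniformly integrable square.

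**Centering.** Centering the resample subtracts a positive semidefinite matrix of rank one, so it does not affect Theorems 1 and 2.

**What is not covered.** To the left of the spectrum the three terms have different signs, so the argument says nothing about the smallest eigenvalue. We also do not treat sampling without replacement or general multiplier weights.

## 3 Conclusion

Under A1–A3 and without outliers, a change of geometry can bring the largest resampled eigenvalue arbitrarily close to $x_\star$, and no lower. For a spectrum with more than one non-zero level, this improves on Gaussian resampling. In the null model of [13], a bias of order one remains for every geometry satisfying A3.

# Appendix

## S1 Existing results used in the proofs

**Mecke's formula** [15, Theorem 4.1]. If $\Pi$ is a Poisson process with finite intensity $\mu$, with points counted with multiplicity, then for integrable $F$,
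$$\mathbf E\sum_{y\in\Pi}F(y,\Pi)=\mathbf E\int F(y,\Pi+\delta_y)\,d\mu(y).$$

**Bounded differences** [19]. If a function of $n$ independent variables changes by at most $d$ when one is replaced, it falls $t$ below its mean with probability at most $\exp(-2t^2/(nd^2))$.

**Gaussian singular values** [6, Theorem II.13]. Let $G$ be an $m\times d$ standard Gaussian matrix. Then $\|G\|\le\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. If $m\geq d$, its least singular value is at least $\sqrt m-\sqrt d-t$ with the same probability bound.

**Gordon's comparison** [14]. Let $\xi_{ab}$ and $\zeta_{ab}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbf E\,\xi_{ab}\xi_{a'b'}\ge\mathbf E\,\zeta_{ab}\zeta_{a'b'}$, with equality when $a=a'$. Then, for continuous deterministic $c_{ab}$, the variable $\min_a\max_b(\xi_{ab}-c_{ab})$ stochastically dominates $\min_a\max_b(\zeta_{ab}-c_{ab})$.

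## S2 Proofs

### S2.1 An exact identity

Let $\mu$ be a finite measure on $\mathbb R^p$ with bounded support, and let $\Pi$ be a Poisson process with intensity $\mu$. Put
$$T=\sum_{y\in\Pi}yy^\top,\qquad\Sigma=\int yy^\top d\mu .$$
A superscript $+y$ or $-y$ means that a quantity is evaluated after adding or removing the point $y$. Fix $z$ with $\operatorname{Im}z>0$, and let
$$R=(z-T)^{-1},\qquad\alpha_y=y^\top Ry,\qquad\omega_y=(1-\alpha_y)^{-1}.$$
The Sherman–Morrison formula gives
$$R^{+y}=R+\omega_yRyy^\top R,\qquad R^{+y}y=\omega_yRy,\qquad\omega_y=1+y^\top R^{+y}y.\tag{3}$$

**Lemma 1.** *Let $y\mapsto h_y$ be a bounded deterministic function and let $A$ be a deterministic symmetric matrix. Define*
$$D=\sum_{y\in\Pi}h_y(1-\alpha_y^{-y})\,yy^\top-\int h_y\,yy^\top d\mu,\qquad N=z-T+D-A,$$
$$\mathcal C=\iint h_uh_y\,\omega_u\omega_y\,(u^\top Ry)^3\,uy^\top\,d\mu(u)\,d\mu(y).$$
*Then*
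$$\mathbf E[NRN]+\mathbf E\,\mathcal C=z-2A+A(\mathbf ER)A-\int\mathbf E\big[1+2h_y\alpha_y-h_y^2\alpha_y(1-\alpha_y)\big]\,yy^\top d\mu.\tag{4}$$

*Proof.* All quantities are bounded by polynomials in the number of points, so they are integrable. Mecke's formula gives $\mathbf ED=-\int h_y\,\mathbf E\alpha_y\,yy^\top d\mu$.

For $y\in\Pi$, (3) gives $(1-\alpha_y^{-y})Ry=R^{-y}y$. Hence, for a matrix $M=M(\Pi)$ of polynomial growth, Mecke's formula yields
$$\mathbf E[MRD]=\mathbf E\int h_y\,(M^{+y}-M)\,Ryy^\top d\mu.\tag{5}$$
Taking $M=I$ shows that $\mathbf E[RD]=0$, and transposing gives $\mathbf E[DR]=0$. Next, by (3),
$$D^{+y}-D=h_y(1-\alpha_y)\,yy^\top-\sum_{u\in\Pi}h_u\,\omega_y^{-u}\,(u^\top R^{-u}y)^2\,uu^\top .$$
Insert this in (5) with $M=D$, apply Mecke's formula in $u$, and use $u^\top R^{+u}y=\omega_u\,u^\top Ry$. The result is
$$\mathbf E[DRD]=\int h_y^2\,\mathbf E[\alpha_y(1-\alpha_y)]\,yy^\top d\mu-\mathbf E\,\mathcal C .$$
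Now take expectations in
$$NRN=z-T+2D-2A+DRD-DRA-ARD+ARA.\qquad\square$$

### S2.2 Moment bounds

From now on $L$ is fixed, $p\to\infty$, and
$$s\le L,\qquad\mu(\mathbb R^p)=n,\qquad|y|^2\le Ls^2\ \ \mu\text{-a.e.},\qquad\|\Sigma\|\le L.\tag{6}$$
For a random matrix $M$ and a random function $b=b_y(\Pi)$, write $|M|=(\overline M^\top M)^{1/2}$ and
$$\|M\|_q=\Big(\frac1p\,\mathbf E\operatorname{tr}|M|^q\Big)^{1/q},\qquad\|b\|_q=\Big(\frac1n\,\mathbf E\int|b_y|^q\,d\mu\Big)^{1/q}.$$
Both families of norms increase with $q$ and satisfy Hölder's inequality. Constants $C$ do not depend on $n$.

**Lemma 2.** *Assume (6). Let $M=M(\Pi)$ be complex symmetric and let $q\geq2$.*

1. $\|T-\Sigma\|_4\le Cs$, *and hence* $\|T\|_4\le C$.
2. $\|y^\top My\|_q\le Cs^2\|M\|_q$ *and* $\|y^\top M^{+y}y\|_q\le Cs^2\|M\|_{2q}$.
3. $\big\|\sum_{y\in\Pi}b_y^{-y}\,yy^\top\big\|_3\le C\|b\|_{12}$.
4. $\mathbf E\iint|b_u\,u^\top My|^4\,d\mu(u)\,d\mu(y)\le Cps^4\,\|b\|_8^4\,\|M\|_8^4$.

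*Proof.* (1) The fourth-moment formula for a centered Poisson sum gives
$$\mathbf E\operatorname{tr}(T-\Sigma)^4=\int|y|^8d\mu+\iint\big[2|u|^2|y|^2(u^\top y)^2+(u^\top y)^4\big]\,d\mu\,d\mu .$$
This is at most $L^4ns^8+3L^2s^4\operatorname{tr}\Sigma^2\le Cps^4$.

(2) Jensen's inequality gives
$$|My|^q\le|y|^{q-2}\,y^\top|M|^qy.\tag{7}$$
Thus $|y^\top My|^q\le(Ls^2)^{q-1}y^\top|M|^qy$. Integrating and using $p=ns^2$ proves the first bound. For the second, Mecke's formula gives
$$\mathbf E\int|y^\top M^{+y}y|^qd\mu\le(Ls^2)^{q-1}\,\mathbf E\operatorname{tr}\big(T|M|^q\big)\le(Ls^2)^{q-1}p\,\|T\|_2\|M\|_{2q}^q .$$

(3) By treating real and imaginary parts separately, we may take $b$ real. Let $O$ have rows $y^\top(T+I)^{-1/2}$, $y\in\Pi$, and let $M_b=O^\top\operatorname{diag}(b_y^{-y})\,O$. The sum in question is $(T+I)^{1/2}M_b(T+I)^{1/2}$. Since $\|O\|\le1$, Jensen's inequality along each eigenvector of $M_b$ gives
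$$\operatorname{tr}|M_b|^{12}\le\sum_{y\in\Pi}|b_y^{-y}|^{12}|y|^2 .$$
By Mecke's formula, $\|M_b\|_{12}\le C\|b\|_{12}$. Apply Hölder's inequality with exponents $8,12,8$.

(4) The integral in $y$ is at most $L^2s^2|b_u|^4|Mu|^4$. By (7), $\int|Mu|^8d\mu\le Cs^6\operatorname{tr}|M|^8$. The Cauchy–Schwarz inequality finishes the proof, since $s\sqrt{np}=p$. $\square$

### S2.3 The bound for Poisson sampling

**Proposition 1.** *Assume (6). Let $x_0=x_{0,n}>0$ satisfy $\|x_0-\Sigma\|=O(s)$, and suppose that*
$$\mathbf E\,\#\{j:\lambda_j(T)>x_0\}=o(p).$$
*Fix $\delta>0$ and put $x=x_0+\delta s$. Then there are numbers $0\le\ell_j\le\lambda_j(\Sigma)$ such that*
$$\sum_{j=1}^p\big(\lambda_j(\Sigma)-\ell_j\big)=o(ps)\qquad\text{and}\qquad\sum_{j=1}^p\phi_x(\ell_j)\le n .$$

*Proof.* **Step 1: a positive substitute for the resolvent.** Write the expected count as $\varepsilon_np$. Choose $\eta_n\downarrow0$ so slowly that $\varepsilon_n\eta_n^{-q}\to0$ for every $q$, and take $z=x+i\eta_ns$. Using functional calculus, let
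$$R_0=\big(x-\min(T,x_0)\big)^{-1},\qquad\text{so that}\qquad x^{-1}\preceq R_0\preceq(\delta s)^{-1}.$$
On eigenvectors of $T$ with eigenvalue at most $x_0$, the matrices $R$ and $R_0$ differ by at most $\eta_n/(\delta^2s)$. On the others they differ by at most $C/(\eta_ns)$. Hence
$$\|R-R_0\|_q=o(1/s)\quad\text{for every }q.\tag{8}$$

Put $\alpha_y^0=y^\top R_0y$ and $\omega_y^0=1+y^\top R_0^{+y}y$. Both $\alpha_y^0$ and $\omega_y^0-1$ lie in $[0,Ls/\delta]$. By (3), (8) and Lemma 2(2),
$$\|\alpha-\alpha^0\|_q+\|\omega-\omega^0\|_q=o(s)\quad\text{for every }q.\tag{9}$$
Since $\omega(1-\alpha)=1$ and $\omega^0\ge1$, it follows that $\|1-\alpha^0-1/\omega^0\|_1=o(s)$.

Define the real deterministic quantities
$$Z=\mathbf ER_0,\qquad A=Z^{-1},\qquad a_y=y^\top Zy,\qquad h_y=\frac1{\mathbf E[1/\omega_y^0]},\qquad e_y=h_y(1-a_y)-1 .$$
Then $1\le h_y\le1+Ls/\delta$. Also $e_y=h_y\mathbf E[1-\alpha_y^0-1/\omega_y^0]$, so
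$$\|e\|_1=o(s).\tag{10}$$
Operator convexity of the inverse gives $0\prec A\preceq\mathbf E[R_0^{-1}]=\delta s+\mathbf E(x_0-T)_+$. By Lemma 2(1) and the assumption on $x_0$, we get $\|A\|_4=O(s)$.

**Step 2: a matrix inequality.** Let
$$\Lambda=x-Z^{-1}-\int h_y\,yy^\top d\mu .$$
Let $\Gamma$ be the projection on the negative eigenspace of $\Lambda$, and let $\Delta=-\Gamma\Lambda\succeq0$. We claim that
$$\operatorname{tr}\Delta=o(ps).\tag{11}$$
To prove this, we multiply (4) by $\Gamma$, take traces, and examine each part.

*The term $NRN$.* We have
$$N=z-A-\int h_y\,yy^\top d\mu+\sum_{y\in\Pi}\big(h_y(1-\alpha_y^{-y})-1\big)\,yy^\top .$$
Let $N_0$ be the real symmetric matrix obtained by replacing $(z,\alpha)$ with $(x,\alpha^0)$. Both $\|x-\int h_yyy^\top d\mu\|$ and $\sup|h(1-\alpha^0)-1|$ are $O(s)$. So Lemma 2(3) and (9) give $\|N_0\|_3=O(s)$ and $\|N-N_0\|_3=o(s)$. By (8) and Hölder's inequality,
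$$\|NRN-N_0R_0N_0\|_1=o(s).$$
As $N_0R_0N_0\succeq0$, the quantity $\mathbf E\operatorname{tr}(\Gamma NRN)$ is within $o(ps)$ of a non-negative number.

*The term $\mathcal C$.* The quantity $\mathbf E\operatorname{tr}(\Gamma\mathcal C)$ is the integral, against $\mathbf P\otimes\mu\otimes\mu$, of the product of the four factors
$$h_u\omega_u\,u^\top Ry,\qquad h_y\omega_y\,u^\top Ry,\qquad u^\top Ry,\qquad u^\top\Gamma y .$$
By Lemma 2(4), the first three have $L^4$ norm $O(p^{1/4})$ and the last has $L^4$ norm $O(p^{1/4}s)$. By the same bound with (8) and (9), replacing $(\omega,R)$ with $(\omega^0,R_0)$ changes each of the first three by $o(p^{1/4})$ in $L^4$. The integral therefore changes by $o(ps)$. After the replacement it equals
$$\mathbf E\,\Big|\int h_y\,\omega_y^0\ (R_0^{1/2}y)^{\otimes3}\otimes\Gamma y\ d\mu(y)\Big|^2\ \ge0 .$$

*The right side of (4).* By (8) and the bound on $A$,
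$$\|z-2A+A(\mathbf ER)A-(x-A)\|_1=o(s).$$
For any $b$, the expected trace norm of $\int b_y\,yy^\top d\mu$ is at most $Lp\|b\|_1$. By (9), we may therefore replace $\alpha$ with $\alpha^0$ at a cost of $o(ps)$. Since $\mathbf E\alpha^0_y=a_y$ and $\mathbf E(\alpha_y^0)^2\ge a_y^2$,
$$\mathbf E\big[1+2h\alpha^0-h^2\alpha^0(1-\alpha^0)\big]\ge1+2ha-h^2a(1-a)=h-e\,(1+ha).$$
By (10), the last term also costs $o(ps)$.

Together, these estimates give $\operatorname{tr}(\Gamma\Lambda)\ge-o(ps)$, which is (11).

**Step 3: eliminating $\mu$.** Put
$$J=x+\Delta,\qquad\widetilde\Sigma=\int(1-|e_y|)_+\,yy^\top d\mu,\qquad B=\int_{y\ne0}\frac{yy^\top}{a_y}\,d\mu .$$
The matrix $B$ is well defined because $a_y\ge|y|^2/x$, and
$$\operatorname{tr}(ZB)\le n.\tag{12}$$
For every $\theta>0$ and $y\neq0$ we have
$$h_y+\theta^2/a_y\ge(1+\theta)^2(1-|e_y|)_+ .$$
Indeed, if $a_y\ge1$ then $e_y\le-1$ and the right side vanishes. If $a_y<1$, the Cauchy–Schwarz inequality bounds the left side below by $(\sqrt{h_y(1-a_y)}+\theta)^2=(\sqrt{1+e_y}+\theta)^2$.

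Since $\Lambda+\Delta\succeq0$, we have $J\succeq Z^{-1}+\int h_y\,yy^\top d\mu$. Hence $J\succ\widetilde\Sigma$, and
$$\theta^2B-Z^{-1}\succeq(1+\theta)^2\,\widetilde\Sigma-J\qquad\text{for all }\theta>0.\tag{13}$$

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $xJ^{-1/2}\widetilde\Sigma J^{-1/2}$. They lie in $[0,x)$. If $\ell_j>0$, take $\theta=\sqrt{x/\ell_j}-1$. The right side of (13) is then non-negative on a subspace of dimension $j$. By the Courant–Fischer theorem,
$$\lambda_j(Z^{1/2}BZ^{1/2})\ge\theta^{-2}=\phi_x(\ell_j).$$
The bound $\lambda_j(Z^{1/2}BZ^{1/2})\ge\phi_x(\ell_j)$ is trivial if $\ell_j=0$. Summing over $j$ and using (12) gives $\sum_j\phi_x(\ell_j)\le n$.

Finally, $J\succeq x$ and $\widetilde\Sigma\preceq\Sigma$ imply $\ell_j\le\lambda_j(\Sigma)$. Using $\widetilde\Sigma\preceq J$, (10) and (11),
$$\sum_j\big(\lambda_j(\Sigma)-\ell_j\big)=\operatorname{tr}(\Sigma-\widetilde\Sigma)+\operatorname{tr}(\widetilde\Sigma\,\Delta J^{-1})\le Lp\|e\|_1+\operatorname{tr}\Delta=o(ps).\qquad\square$$

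### S2.4 Proof of Theorems 1 and 3(a)

We first return to a fixed sample size.

**Proposition 2.** *Suppose that $p\to\infty$, $s\le L$, $\|S_n\|\le L$, and $|Y|^2\le Lp$ almost surely. Let $x_n\ge1/L$ satisfy $\|x_n-S_n\|=O(s)$. Suppose that for some fixed $\delta,K>0$,*
$$\liminf_n\ \frac1p\sum_{j=1}^p\min\big\{s^2\phi_{x_n+2\delta s}(\lambda_j(S_n)),\,K\big\}>1.\tag{14}$$
*Then there is $c>0$ such that, for all large $n$,*
$$\mathbf P(\lambda_1(S_n^*)\le x_n)\le e^{-cp}\qquad\text{and}\qquad\mathbf E\,\#\{j:\lambda_j(S_n^*)>x_n\}\ge cp .$$

*Proof.* Let $F(M)=\operatorname{tr}(M-x_n)_+$. Adding one term $Y_kY_k^\top/n$ to $M$ raises $F$ by an amount in $[0,Ls^2]$. We first show that $\mathbf EF(S_n^*)\ge c_1ps$ for some $c_1>0$ and all large $n$.

If not, then $\mathbf EF(S_n^*)=o(ps)$ along a subsequence. Let $\nu$ be an independent Poisson variable with mean $n$, and let $T=n^{-1}\sum_{k\le\nu}Y_kY_k^\top$. This is the Poisson model with $\mu$ equal to $n$ times the law of $Y/\sqrt n$. It satisfies (6) with $\Sigma=S_n$. Moreover,
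$$\mathbf E|F(T)-F(S_n^*)|\le Ls^2\sqrt n=Ls\sqrt p=o(ps).$$
So the expected number of eigenvalues of $T$ above $x_n+\delta s$ is $o(p)$.

Apply Proposition 1 with $x_0=x_n+\delta s$, so that $x=x_n+2\delta s$. It gives $p^{-1}\sum_js^2\phi_x(\ell_j)\le1$. By the formula for the derivative of $\phi_x$, the function $\min\{s^2\phi_x,K\}$ is Lipschitz with constant $(s+\sqrt K)^3/(sx)=O(1/s)$. Since $p^{-1}\sum_j|\ell_j-\lambda_j(S_n)|=o(s)$, this contradicts (14).

The bounded differences inequality now gives $\mathbf P(F(S_n^*)=0)\le\exp(-2c_1^2p/L^2)$, which is the first assertion. For the second, the Cauchy–Schwarz inequality gives
$$\big(\mathbf EF(S_n^*)\big)^2\le\mathbf E\,\#\{j:\lambda_j(S_n^*)>x_n\}\cdot\mathbf E\operatorname{tr}(S_n^*-x_n)^2 .$$
The last factor is at most $\operatorname{tr}(S_n-x_n)^2+n^{-1}\mathbf E|Y|^4=O(ps^2)$. $\square$

*Proof of Theorem 1.* We may assume $x>0$. Choose $x_1\in(x,x_\star)$, and then $K$ such that $\int\min\{r\phi_{x_1},K\}\,dH>1$. The integrand is Lipschitz.

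Replace $Y$ with $Y\mathbf 1\{|Y|^2\le Lp\}$. This decreases both $S_n$ and $S_n^*$ in the semidefinite order. By A3, for large $L$ and $n$, it changes the eigenvalues of $S_n$ by an arbitrarily small amount on average. Hence the truncated law satisfies (14) with $x_n=x$, provided $L$ is large and $x+2\delta\sqrt r<x_1$.

By Proposition 2, the expected number of eigenvalues of the original $S_n^*$ above $x$ is at least $cp$. By interlacing, replacing one draw changes this number by at most one. The bounded differences inequality, used as in Lemma 1 of [13], completes the proof after decreasing $c$. $\square$

*Proof of Theorem 3(a).* Take $x_n=1+ts$, and choose $\delta>0$ with $t+2\delta<\tau$. Uniformly for $v$ in bounded sets,
$$\min\big\{s^2\phi_{x_n+2\delta s}(1+sv),K\big\}\to\min\big\{4(t+2\delta-v)_+^{-2},K\big\}.$$
For large $K$, the limit has $H$-integral greater than $1$. So (14) holds, and Proposition 2 applies to the empirical law of the rows. $\square$

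### S2.5 Proof of Theorem 2

**Part (a).** Choose $\beta_1$ and $x_1>x_\star$ with $\limsup\lambda_1(S_n)<\beta_1<x_1<x$. Then $r\int\phi_{x_1}dH<1$.

Cut $[0,\beta_1]$ into $m$ equal intervals, with right endpoints $t_1,\dots,t_m$. Let $P_k$ be the spectral projection of $S_n$ for the $k$th interval, and let $p_k$ be its rank. Since $\phi_{x_1}$ is uniformly continuous on $[0,\beta_1]$, we can fix $m$ so that $\limsup_n n^{-1}\sum_kp_k\phi_{x_1}(t_k)<1$. For some $\kappa>0$ and all large $n$, there are therefore probabilities $\pi_k$ summing to one with
$$\pi_k\ge\kappa+\frac{p_k}{n}\,\phi_{x_1}(t_k).$$
Define
$$Q_n=\sum_{k=1}^m\pi_k\,\mathcal N\big(0,\ S_nP_k/\pi_k\big).$$
This law has covariance $S_n$. It satisfies A3 because $\mathbf E|Y|^4=O(p^2)$.

The matrix $S_n^*$ is block diagonal. If $n_k$ draws come from component $k$, the $k$th block has norm at most $t_k\|G_k\|^2/(n\pi_k)$, where $G_k$ is an $n_k\times p_k$ standard Gaussian matrix. Fix $\varepsilon>0$. By binomial concentration and the singular value bound, outside an event of exponentially small probability,
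$$\sqrt{\lambda_1(S_n^*)}\le\max_k\sqrt{t_k}\Big(1+\sqrt{\frac{p_k}{n\pi_k}}\Big)+\varepsilon\le\max_k\sqrt{t_k}\big(1+\phi_{x_1}(t_k)^{-1/2}\big)+\varepsilon=\sqrt{x_1}+\varepsilon .$$
Take $\varepsilon<\sqrt x-\sqrt{x_1}$.

**Part (b).** By monotone convergence, the infimum in (1) is attained at some $u\ge\lambda_+$ at which the integral is finite. Put $\rho=x_G/u>1$. Then
$$r\int\frac{\lambda}{(\rho-1)(u-\lambda)}\,dH(\lambda)=1 .$$
By the inequality between arithmetic and geometric means,
$$(\rho-1)(u-\lambda)=x_G+\lambda-(u+\rho\lambda)\le(\sqrt{x_G}-\sqrt\lambda)^2,$$
with equality only at $\lambda=u/\rho$. The assumption on $H$ therefore gives $r\int\phi_{x_G}dH<1$. Since $x_G>\lambda_+$, the map $x\mapsto\int\phi_x\,dH$ is continuous at $x_G$. Hence $x_\star<x_G$. $\square$

### S2.6 Proof of Theorem 3(b)

We use Gordon's comparison in a way similar to Montanari and Zhou [20].

**Lemma 3.** *Let $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$ and $\gamma\in\mathbb R^d$ have independent standard normal entries. For every deterministic symmetric matrix $W$ and every $t$,*
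$$\mathbf P\big(\lambda_1(G^\top WG)\ge t\big)\le2\,\mathbf P\big(g^\top Wg+2|Wg|\,|\gamma|+\|W\|\,|\gamma|^2\ge t\big).$$

*Proof.* Let $\mathcal K$ be a non-empty compact subset of $\{f:f^\top Wf\ge t\}$. (If this set is empty, there is nothing to prove.) Let $g_0$ be an independent standard normal variable. Use indices $a=(u,f)$ and $b=v$, where $u,v$ are unit vectors and $f\in\mathcal K$, and put
$$\xi_{ab}=v^\top Gu+g_0,\qquad\zeta_{ab}=v^\top g+u^\top\gamma,\qquad c_{ab}=v^\top f .$$
The covariances differ by $(1-u^\top u')(1-v^\top v')\ge0$, which vanishes when $a=a'$. Thus $\min_u\operatorname{dist}(Gu,\mathcal K)+g_0$ stochastically dominates $\operatorname{dist}(g,\mathcal K)-|\gamma|$. In particular,
$$\tfrac12\,\mathbf P(Gu\in\mathcal K\text{ for some unit }u)\le\mathbf P\big(\operatorname{dist}(g,\mathcal K)\le|\gamma|\big).$$
If $|f-g|\le|\gamma|$, then $f^\top Wf\le g^\top Wg+2|Wg||\gamma|+\|W\||\gamma|^2$. Let $\mathcal K$ increase to the whole set. $\square$

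Choose $t_1<t$ larger than both $\tau$ and $\limsup\lambda_1(V_n)$. Then $\int4(t_1-v)^{-2}dH<1$. As in S2.5, cover the spectrum of $V_n$ by a fixed number of short disjoint intervals, with right endpoints $v_k<t_1$, the $k$th containing $p_k$ eigenvalues. If the intervals are short enough, there are $\kappa>0$ and, for large $n$, integers $n_k$ summing to $n$ such that
$$\frac{n_k}{n}\ge\kappa+\frac{4p_k}{p\,(t_1-v_k)^2}.\tag{15}$$

Work in an eigenbasis of $S_n$, and let $S_{(k)}$ be its $k$th diagonal block. Take $X$ block diagonal, with blocks
$$\sqrt n\ G_k(G_k^\top G_k)^{-1/2}S_{(k)}^{1/2},$$
where $G_k$ is an $n_k\times p_k$ standard Gaussian matrix. If $p_k=0$, the corresponding rows are zero. Then $X^\top X/n=S_n$.

We have $\|G_k^\top G_k/n_k-I\|\to0$ in probability. With probability tending to one, every row of every $G_k$ has length at most $\sqrt p+2\sqrt{\log n}$. Since $\log n=O(p)$, it follows that $\max_i|X_i|^2\le Cp$ with probability tending to one.

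Let $w_i$ be the multinomial bootstrap weights, and let $W_k=\operatorname{diag}(w_i-1)$ over the rows of block $k$. Then
$$\operatorname{tr}W_k=O_P(\sqrt n),\qquad\operatorname{tr}W_k^2=n_k(1+o_P(1)),\qquad\|W_k\|=O_P(\log n).$$
Apply Lemma 3 conditionally on the weights. There $g^\top W_kg=O_P(\sqrt n)$, $|W_kg|\le\sqrt{n_k}(1+o_P(1))$ and $|\gamma|\le\sqrt{p_k}+O_P(1)$. Since $p\to\infty$ and $p\log n=o(\sqrt{np})$,
$$\lambda_1(G_k^\top W_kG_k)\le2\sqrt{n_kp_k}+o_P(\sqrt{np}).$$
As $\|S_{(k)}\|\le1+sv_k$, the largest eigenvalue of the $k$th block of $S_n^*$ is at most
$$1+sv_k+2\sqrt{p_k/n_k}+o_P(s)\le1+st_1+o_P(s),$$
where the last step uses (15).

Thus $\lambda_1(S_n^*)\le1+ts$ with probability tending to one, jointly over the design and the weights. By Fubini's theorem and Markov's inequality, we can select a deterministic admissible sequence of designs for which the bootstrap probability tends to one. $\square$
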